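# Gaussian complexity of multi-output linear predictors at every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian complexity of a class $\mathcal K$ of vector-valued linear predictors on $m$ Gaussian inputs, when $m$ is too small for empirical and population distances to agree. If $\mathcal K$ has dimension $q$, its Gaussian complexity and Gaussian width are shown to differ by a factor of at most $C(1+q^{1/4}/\sqrt m)$. The factor is optimal in both directions, so the two become equivalent at $m\asymp\sqrt q$. We also determine the Sudakov inequality that is valid at every sample size. It holds for the Euclidean norm of the $m$ largest singular values and, up to constants, for no larger unitarily invariant norm. This inequality was previously known in the limit $m\to\infty$ and, very recently, for $m=1$. The results are applied to (i) Schatten-norm packings, (ii) multi-output least squares, and (iii) linear dynamical systems.

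## 1 Introduction

Consider the multi-output regression model
$$y_i=A^*x_i+\sigma g_i,\qquad i=1,\dots,m,\tag{1.1}$$
where $x_i\in\mathbb R^n$ and $g_i\in\mathbb R^k$ are independent standard Gaussian vectors, and $A^*$ belongs to a known set $\mathcal K\subset\mathbb R^{k\times n}$. The ability of $\mathcal K$ to fit the noise is measured by its *Gaussian complexity*
$$w_m(\mathcal K):=\frac1{\sqrt m}\,\mathbb E\sup_{A\in\mathcal K}\sum_{i=1}^m\langle g_i,Ax_i\rangle.\tag{1.2}$$
This quantity controls the prediction error of least squares, as well as the generalization error for Lipschitz losses (Bartlett and Mendelson, 2002; Maurer, 2016).

With a single output, $w_m(\mathcal K)$ is equivalent to the Gaussian width $w(\mathcal K)$ for every $m$, and Sudakov's inequality ties it to metric entropy. With many outputs, conditioning on the inputs or on the noise gives $w_m\asymp w$ once $m\gtrsim\min\{q,k,n\}$, where $q$ is the dimension of $\mathcal K$. For smaller $m$, one must treat (1.2) as the supremum of a second-order chaos, which can lie far above or far below the width. The standard upper bound is
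$$w_m(\mathcal K)\lesssim w(\mathcal K)+\frac{\gamma_1(\mathcal K,\|\cdot\|_{\rm op})}{\sqrt m},\tag{1.3}$$
where $\gamma_1$ is Talagrand's functional. The extra term is often hard to evaluate.

Lower bounds have mainly been studied for $m=1$. Talagrand (1992) proved that $w_1(\mathcal K)\gtrsim\varepsilon(\log|\mathcal K|)^{1/4}$ when $\mathcal K$ is $\varepsilon$-separated in Frobenius norm. He asked whether separation in operator norm restores the exponent $1/2$ (see Talagrand, 2014, Section 8.2). Bednorz et al. (2026) recently showed that it does.

**Our setting.** We consider general $m$ and ask two questions. How many samples are needed before the width determines the complexity? And which norm makes Sudakov's inequality true at sample size $m$? The cases $m=1$ and $m=\infty$ do not decide these questions, since $w_m$ can be polynomially smaller than both $w_1$ and $w$ (Remark 2).

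### 1.1 Our contributions

We answer both questions up to absolute constants.

1. For every class of dimension $q$, the ratio of $w_m$ to $w$ lies within a factor $C(1+q^{1/4}/\sqrt m)$ of one (Theorem 1). The lower bound on $w_m$ also holds with $q=\log|\mathcal K|$.
2. For every $m$, Sudakov's inequality holds for the Euclidean norm of the top $m$ singular values (Theorem 2). There is no restriction on the dimension or size of the class.
3. Neither the factor in Theorem 1 nor the norm in Theorem 2 can be improved (Theorem 3).

As a consequence, for $p\geq2$, Sudakov's inequality holds for packings in the Schatten $p$-norm exactly in the range $m\gtrsim(\log|\mathcal K|)^{1/p}$.

### 1.2 Related work

**Suprema of chaos processes.** The case $m=1$ of Theorem 2 is the theorem of Bednorz et al. (2026). Their proof, like ours, combines an adaptive Gaussian experiment with a Frobenius-norm minoration. Applied to the matrices $I_m\otimes A$, their result gives $w_m\gtrsim\varepsilon\sqrt{\log|\mathcal K|/m}$ under operator-norm separation. Theorem 2 gains a factor $\sqrt m$, and uses a norm that can be larger by another factor $\sqrt m$.

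Our use of small-ball estimates with a conditional Sudakov inequality follows Talagrand (1992). Gaussian perturbations of rank-one tensors appear in Latała (2006). Liu (2025) and Zadik (2026) develop information-theoretic and Bayesian lower bounds for Gaussian widths. Comparing $w_1$ with $w$ is also the subject of the one-sided forms of Pisier's contraction property; see Adamczak et al. (2020). We are not aware of an earlier bound of order $q^{1/4}$ for that comparison.

**Structured linear models.** The functional $\gamma_1$ enters the error bounds of Tyagi and Efimov (2023) for convexly constrained system identification. Ruwanpathirana et al. (2026) estimate it by taking a Frobenius net and then covering each residual ball in operator norm. For $n\times n$ matrices, their argument costs a factor $n^{3/4}$ over the width. Our upper bound applies this two-net construction at every level of a chaining sequence, after removing a few directions.

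**Other related works.** Our lower bound uses low-rank reconstruction from a left and a right sketch (Clarkson and Woodruff, 2009; Halko et al., 2011; Tropp et al., 2017). The scales $\sqrt q$ and $\sqrt{\log|\mathcal K|}$ also arise in learning structured matrices from matrix-vector queries (Amsel et al., 2025).

## 2 Problem setup and preliminaries

### 2.1 Notation

The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, extended by zeros. We write $\|A\|_F$, $\|A\|_{\rm op}$ and $\|A\|_{S_p}$ for the Frobenius, operator and Schatten norms, and $A^+$ for the pseudo-inverse. The unit ball of $S_p$ in $\mathbb R^{d\times d}$ is $\mathcal B_p^d$. For positive integers $m,\rho$, put
$$\|A\|_{(m)}:=\Big(\sum_{j\le m}s_j(A)^2\Big)^{1/2},\qquad t_\rho(A):=\Big(\sum_{j>\rho}s_j(A)^2\Big)^{1/2}.$$
The first is a Ky Fan norm. It equals $\|A\|_{\rm op}$ for $m=1$ and $\|A\|_F$ for large $m$.

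A set is *$\varepsilon$-separated* if distinct points are at distance at least $\varepsilon$. A *Gaussian matrix* has i.i.d. $N(0,1)$ entries. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are absolute.

### 2.2 Problem setup

Let $\mathcal K\subset\mathbb R^{k\times n}$ be nonempty and bounded, with support function $h_{\mathcal K}(Z):=\sup_{A\in\mathcal K}\langle A,Z\rangle$. Its dimension is that of its affine hull. For independent Gaussian matrices $G\in\mathbb R^{k\times m}$, $X\in\mathbb R^{n\times m}$ and $\Gamma\in\mathbb R^{k\times n}$, we have $w(\mathcal K)=\mathbb Eh_{\mathcal K}(\Gamma)$ and
$$\sqrt m\,w_m(\mathcal K)=\mathbb Eh_{\mathcal K}(GX^\top)=\mathbb E\,w(\mathcal KX)=\mathbb E\,w(G^\top\mathcal K).\tag{2.1}$$

Both $w$ and $w_m$ are monotone in $\mathcal K$, and both double when $\mathcal K$ is replaced by $\mathcal K-\mathcal K$. They are unchanged by translation, transposition, closed convex hulls and padding with zeros. In particular, we may always assume that $k$ and $n$ are as large as needed.

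### 2.3 Preliminaries

**Dependence on the sample size.** By Jensen's inequality, $\sqrt m\,w_m$ is nondecreasing in $m$. It is also subadditive. Hence, for integers $j\ge1$ and diagonal $D$ with entries in $[0,1]$,
$$w_{jm}(\mathcal K)\le\sqrt j\,w_m(\mathcal K),\qquad \mathbb Eh_{\mathcal K}(GDX^\top)\le\sqrt m\,w_m(\mathcal K).\tag{2.2}$$
For the second inequality, the left side is convex in $D$, so it is maximized when all entries are $0$ or $1$.

**Chaining functionals.** For a pseudometric space $(\mathcal S,d)$, let
$$\gamma_\alpha(\mathcal S,d):=\inf\sup_{x\in\mathcal S}\sum_{\ell\ge0}2^{\ell/\alpha}\operatorname{diam}\mathcal P_\ell(x).$$
The infimum is over partitions with $|\mathcal P_0|=1$ and $|\mathcal P_\ell|\le2^{2^\ell}$, and $\mathcal P_\ell(x)$ is the cell containing $x$. Requiring nested partitions changes $\gamma_1$ and $\gamma_2$ only by constants.

### 2.4 Main results

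Write $\kappa(q,m):=1+q^{1/4}/\sqrt m$. We first compare the complexity with the width.

**Theorem 1.** *If $\mathcal K$ has dimension at most $q$, then for every $m\ge1$,*
$$\frac{w(\mathcal K)}{C\,\kappa(q,m)}\le w_m(\mathcal K)\le C\,\kappa(q,m)\,w(\mathcal K).$$
*The left inequality also holds, in any dimension, if $\log|\mathcal K|\le q$.*

The next result applies however large the class is compared with the sample.

**Theorem 2.** *If a finite set $\mathcal K$ is $\varepsilon$-separated in $\|\cdot\|_{(m)}$, then*
$$w_m(\mathcal K)\ge c\,\varepsilon\sqrt{\log|\mathcal K|}.$$

Both results are optimal.

**Theorem 3.**

*(a) If $q=d^2$ and $m\le d$, then*
$$w_m(\mathcal B_\infty^d)\lesssim w(\mathcal B_\infty^d)/\kappa(q,m),\qquad w_m(\mathcal B_1^d)\gtrsim\kappa(q,m)\,w(\mathcal B_1^d).$$

*(b) Let $\|\cdot\|$ be a unitarily invariant norm on $\mathbb R^{k\times n}$. Suppose that $\varepsilon\sqrt{\log|\mathcal K|}\le L\,w_m(\mathcal K)$ whenever $\mathcal K$ is finite and $\varepsilon$-separated in $\|\cdot\|$. Then $\|A\|\le CL\|A\|_{(m)}$ for every $A$.*

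**Remark 1.** For $m\asymp\sqrt q$, the sample need not preserve distances in $\mathcal K$, and $A\mapsto AX$ may have a large kernel. Theorem 1 says that the expected supremum is nevertheless of the order of the width.

**Remark 2.** Let $\mathcal K$ consist of the block-diagonal matrices with one block in $\mathcal B_1^d$ and one in $d^{-2}\mathcal B_\infty^{d^2}$. Complexities add over the blocks, so Lemma 6 gives
$$w_1(\mathcal K)\ge d/2,\qquad w_d(\mathcal K)\le5\sqrt d,\qquad w(\mathcal K)\ge d/2.$$
Thus lower bounds on $w_1$ and $w$ do not transfer to $w_m$.

**Remark 3.** Input and noise covariances $\Sigma_x,\Sigma_g$ are covered by replacing $\mathcal K$ with $\Sigma_g^{1/2}\mathcal K\Sigma_x^{1/2}$. We make no claim for non-Gaussian designs.

## 3 Proofs of main results

### 3.1 Proof sketch of Theorem 1

The upper bound, proved in Appendix B, has two steps.

1. We remove the $\lceil\sqrt q\rceil$ input and output directions that the span of $\mathcal K$ uses most. Gaussian comparison controls their contribution.
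2. In what remains, a Gaussian element has operator norm $O(q^{1/4})$. Refining Frobenius partitions then gives $\gamma_1\lesssim q^{1/4}w$, and (1.3) applies.

The lower bound, proved in Appendix C, reduces to the case $\log|\mathcal K|\lesssim m^2$.

1. A sample can hide only low-rank differences between elements of $\mathcal K$ (Lemma 1).
2. A low-rank difference can be recovered from a left and a right sketch. By (2.1), $w_m$ controls the widths of both sketched classes.
3. Performing this recovery at every scale turns chains for the sketched classes into a chain for $\mathcal K$ (Lemma 2).

### 3.2 Proof sketch of Theorem 2

1. Theorem 1 and Lemma 1 reduce the problem to a packing of controlled Frobenius radius (Lemma 5).
2. We draw an element of the packing and repeatedly reveal noisy versions of the top $m$ singular vectors of its estimation error. Every round reduces the posterior variance, which limits the number of rounds.
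3. The information revealed is bounded by the correlation between a posterior sample and the accumulated noise (Lemma 4). This correlation is controlled by $w_m$, although the directions are chosen adaptively (Lemma 3).
4. Fano's inequality then bounds the size of the packing.

The full proof is in Appendix D. Theorem 3 is proved in Appendix E.

## 4 Corollaries of main results

### 4.1 Schatten-norm packings

**Corollary 1.** *Let $2\le p\le\infty$. If a finite set $\mathcal K$ is $\varepsilon$-separated in $S_p$ and $H=\log|\mathcal K|>0$, then*
$$w_m(\mathcal K)\ge c\,\varepsilon\sqrt H\,\min\Big\{1,\sqrt{m/H^{1/p}}\Big\}.$$
*For every $m$, $p$ and cardinality, some set attains this bound up to an absolute constant.*

*Proof.* If $H\le3m^2$, combine Theorem 1 with Sudakov's inequality and $\|\cdot\|_F\ge\|\cdot\|_{S_p}$.

Otherwise, the same argument applied to separated subsets covers $\mathcal K$ by at most $e^{H/3}$ Frobenius balls of radius $a=Cw_mm^{-1/2}H^{-1/4}$. Theorem 2 covers it by at most $e^{H/3}$ balls of $\|\cdot\|_{(m)}$ of radius $b=Cw_mH^{-1/2}$. Two distinct elements share a ball in both covers. Splitting their difference after the $m$-th singular value gives
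$$\varepsilon\le2b+(2a)^{2/p}(2b/\sqrt m)^{1-2/p}\lesssim w_mH^{-1/2}\big(1+m^{-1/2}H^{1/(2p)}\big).$$

For sharpness of the first term, take a $1/2$-separated subset of the Euclidean unit ball in dimension $d=\lceil H/\log2\rceil$. As a set of one-column matrices, it has $w_m\le\sqrt d$. For the second term, take a subset of the packing in Lemma 6 with $d=\lceil\sqrt H\rceil$. It is $d^{1/p}/40$-separated in $S_p$ and has $w_m\le d\sqrt m$. ∎

At $m=1$, the cases $p=2$ and $p=\infty$ are the bounds of Talagrand (1992) and Bednorz et al. (2026), respectively.

### 4.2 Multi-output least squares

In model (1.1), let $\mathcal K$ be compact, and define the empirical excess risk
$$\widehat R(A):=\frac1m\sum_{i=1}^m\big(\|y_i-Ax_i\|_2^2-\|y_i-A^*x_i\|_2^2\big).$$
Let $R:=\mathbb E\widehat R$, and let $\widehat A$ minimize $\widehat R$ over $\mathcal K$.

**Corollary 2.** *If $\mathcal K$ has dimension $q$ and $m\ge\sqrt q$, then*
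$$\frac1m\mathbb E\|(\widehat A-A^*)X\|_F^2\lesssim\frac{\sigma w(\mathcal K)}{\sqrt m}\lesssim\mathbb E\sup_{\mathcal K}|\widehat R-R|.$$
*For arbitrary $m$, the last quantity is at least $c\sigma\varepsilon\sqrt{\log|\mathcal S|/m}$ for every $\mathcal S\subset\mathcal K$ that is $\varepsilon$-separated in $\|\cdot\|_{(m)}$.*

*Proof.* We have $m\widehat R(A)=\|(A-A^*)X\|_F^2-2\sigma\langle A-A^*,GX^\top\rangle$. Since $\widehat R(\widehat A)\le0$, the expected prediction error is at most $2\sigma w_m/\sqrt m$. Subtracting the values of $\widehat R-R$ at $G$ and at $-G$ shows that $\mathbb E\sup|\widehat R-R|\ge2\sigma w_m/\sqrt m$. Now apply Theorems 1 and 2. ∎

### 4.3 Linear dynamical systems

Let $x_0=0$ and $x_t=A^*x_{t-1}+\eta_t$, with i.i.d. standard Gaussian $\eta_t\in\mathbb R^n$. Put $J:=\sum_{i\ge0}\|(A^*)^i\|_{\rm op}$. The noise term in constrained least squares is
$$\mathcal G(\mathcal K):=\mathbb E\sup_{A\in\mathcal K}\sum_{t=1}^m\langle\eta_{t+1},Ax_t\rangle.$$

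**Corollary 3.** *For every $A^*$, we have $\mathcal G(\mathcal K)\ge\frac12\sqrt m\,w_m(\mathcal K)$. If $J<\infty$, then also $\mathcal G(\mathcal K)\le4J\sqrt m\,w_m(\mathcal K)$. In that case, if $\mathcal K$ has dimension $q$ and $m\ge\sqrt q$,*
$$\sqrt m\,w(\mathcal K)\lesssim\mathcal G(\mathcal K)\lesssim J\sqrt m\,w(\mathcal K).$$

*Proof.* Write $\sum_t\eta_{t+1}x_t^\top=B(\eta,\eta)$, where
$$B(\eta,\eta'):=\sum_{1\le s\le t\le m}\eta_{t+1}\big((A^*)^{t-s}\eta'_s\big)^\top.$$
Multiply each pair $(\eta_{2i-1},\eta_{2i})$ by an independent sign. Averaging over the signs leaves $\sum_{i\le\lceil m/2\rceil}\eta_{2i}\eta_{2i-1}^\top$. Jensen's inequality and subadditivity give the lower bound.

Next, let $\delta_t$ be independent fair Bernoulli variables. Then $B(\eta,\eta)=4\mathbb E_\delta B(\delta\eta,(1-\delta)\eta)$. For fixed $\delta$, the second argument may be built from an independent copy $\eta'$, and the result is a conditional expectation of $B(\eta,\eta')$. Thus $\mathcal G\le4\mathbb Eh_{\mathcal K}(B(\eta,\eta'))$. The trajectory driven by $\eta'$ has covariance at most $J^2I$, so adding an independent centered Gaussian gives it the law of $JX$. Jensen's inequality yields the upper bound. The last display follows from Theorem 1. ∎

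## Appendix A. Technical tools

We use the following published results. Here $\mathcal S$ is a finite subset of a Euclidean space.

**(T1) Sudakov and Sudakov–Fernique** (Ledoux and Talagrand, 1991, Chapter 3). If $\mathcal S$ is $\varepsilon$-separated, then $w(\mathcal S)\gtrsim\varepsilon\sqrt{\log|\mathcal S|}$. For every linear map $\Phi$, we have $w(\Phi\mathcal S)\le\|\Phi\|_{\rm op}w(\mathcal S)$.

**(T2) Dual Sudakov** (same chapter). Let $\|\cdot\|$ be a seminorm on $\mathbb R^q$ and $g$ a standard Gaussian vector. For every $\ell\geq0$, the Euclidean unit ball is covered by $2^{2^\ell}$ sets of $\|\cdot\|$-diameter at most $C2^{-\ell/2}\mathbb E\|g\|$.

**(T3) Generic chaining** (Talagrand, 2014, Theorem 2.4.1 and Section 8.2). We have $\gamma_2(\mathcal S,\|\cdot\|_2)\asymp w(\mathcal S)$. For sets of matrices, $w_1(\mathcal S)\lesssim\gamma_2(\mathcal S,\|\cdot\|_F)+\gamma_1(\mathcal S,\|\cdot\|_{\rm op})$. Applying this to $I_m\otimes A$ gives (1.3).

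**(T4) Latała's inequality** (Latała, 2006, for order three). Stack matrices $B_1,\dots,B_q$ into a tensor. Let $a_1$ be its Frobenius norm, $a_2$ the largest operator norm of its three flattenings, and $a_3$ its injective norm. For i.i.d. standard Gaussians $g_i$ and every $p\ge2$,
$$\mathbb E\Big\|\sum_ig_iB_i\Big\|_{\rm op}\lesssim p^{-1/2}a_1+a_2+p^{1/2}a_3.$$

**(T5) Gaussian matrices** (Davidson and Szarek, 2001). An $a\times b$ Gaussian matrix $\Gamma$ with $a\ge b$ satisfies $\mathbb E\|\Gamma\|_{\rm op}\le\sqrt a+\sqrt b$ and $\mathbb P(s_b(\Gamma)\le\sqrt a-\sqrt b-t)\le e^{-t^2/2}$.

**(T6) Information inequalities** (Cover and Thomas, 2006). If $g$ is standard Gaussian and independent of $S$, then $I(S;S+g)\le\frac12\mathbb E\|S\|_2^2$. If a uniform element $A$ of $\mathcal S$ can be recovered from $Y$ with probability at least $1/2$, then $\log|\mathcal S|\le2I(A;Y)+2\log2$.

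Finally, a $d\times d$ Gaussian matrix has $\mathbb E\|\Gamma\|_F^2=d^2$ and $\mathbb E\|\Gamma\|_{S_4}^4=d^2(2d+1)$. Hölder's inequality therefore gives
$$\mathbb E\|\Gamma\|_{S_1}\ge d^{3/2}/\sqrt3.\tag{A.1}$$

## Appendix B. Proof of the upper bound in Theorem 1

By approximation and translation, assume that $\mathcal K$ is a finite subset of a subspace $\mathcal L$ with orthonormal basis $A_1,\dots,A_q$. Let $d=\lceil\sqrt q\rceil$. Let $P$ and $Q$ project onto the top $d$ eigenvectors of $\sum_iA_iA_i^\top$ and $\sum_iA_i^\top A_i$, respectively. Both matrices have trace $q$, so their remaining eigenvalues are at most $\sqrt q$. Decompose
$$A=PA+(I-P)AQ+\Phi(A),\qquad \Phi(A):=(I-P)A(I-Q).$$

**The first two terms.** By (2.1), (T1) and (T5),
$$\sqrt m\,w_m(P\mathcal K)=\mathbb E\,w(G^\top P\mathcal K)\le(\sqrt m+\sqrt d)\,w(\mathcal K).$$
Conditioning on $X$ gives the same bound for $(I-P)\mathcal KQ$.

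**The last term.** Apply (T4) to $B_i=\Phi(A_i)$. Then $a_1\le\sqrt q$. The flattening along the index $i$ has norm at most $1$, because the $A_i$ are orthonormal and $\Phi$ is a contraction. Hence $a_3\le1$. The other two flattenings have norms $\|\sum_iB_iB_i^\top\|_{\rm op}^{1/2}$ and $\|\sum_iB_i^\top B_i\|_{\rm op}^{1/2}$, both at most $q^{1/4}$. With $p=2\sqrt q$, we obtain
$$\mathbb E\Big\|\Phi\Big(\sum_ig_iA_i\Big)\Big\|_{\rm op}\lesssim q^{1/4}.\tag{B.1}$$

By (T3), there are partitions $\mathcal P_\ell$ of $\mathcal K$, as in Section 2.3, with
$$\sup_{A\in\mathcal K}\sum_\ell2^{\ell/2}\operatorname{diam}_F\mathcal P_\ell(A)\lesssim w(\mathcal K).$$
A cell of Frobenius diameter $D$ lies in a ball of $\mathcal L$ of radius $D$. By (T2) and (B.1), it splits into at most $2^{2^\ell}$ pieces whose images under $\Phi$ have operator-norm diameter at most $Cq^{1/4}2^{-\ell/2}D$. The refined partition has at most $2^{2^{\ell+1}}$ cells, and we use it at level $\ell+1$. Choosing one preimage of each element of $\Phi\mathcal K$ gives
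$$\gamma_1(\Phi\mathcal K,\|\cdot\|_{\rm op})\lesssim\operatorname{diam}_F\mathcal K+q^{1/4}\sup_A\sum_\ell2^{\ell/2}\operatorname{diam}_F\mathcal P_\ell(A)\lesssim q^{1/4}w(\mathcal K).$$
Since $w(\Phi\mathcal K)\le w(\mathcal K)$, inequality (1.3) yields $w_m(\Phi\mathcal K)\lesssim\kappa(q,m)w(\mathcal K)$. Adding the three terms completes the proof. ∎

## Appendix C. Proof of the lower bound in Theorem 1

**Lemma 1.** *Let $X\in\mathbb R^{n\times m}$ be Gaussian. For every matrix $\Delta$ and integer $\rho\ge1$,*
$$\mathbb P\big(\|\Delta X\|_F^2<m\,t_\rho(\Delta)^2/3\big)\le e^{-m\rho/6}.$$

**Lemma 2.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$ be divisible by $4$. If $\mathcal K=-\mathcal K$ contains $0$ and $\log|\mathcal K|\le m^2/50$, then $w(\mathcal K)\lesssim w_m(\mathcal K)$.*

We first deduce the lower bound. Suppose that $\log|\mathcal K|\le q$. Let $m'$ be the smallest multiple of $4m$ that is at least $m_0+10\sqrt q$. Lemma 2 applies to $\mathcal K-\mathcal K$ with sample size $m'$. By (2.2),
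$$w(\mathcal K)\lesssim w_{m'}(\mathcal K)\le\sqrt{m'/m}\;w_m(\mathcal K)\lesssim\kappa(q,m)\,w_m(\mathcal K).$$

If instead $\mathcal K$ has dimension at most $q$, let $\mathcal C$ be the closed convex hull of $\mathcal K-\mathcal K$. The volume argument gives $\mathcal C_0\subset\mathcal C$ with $|\mathcal C_0|\le5^q$ and $\mathcal C\subset\mathcal C_0+\mathcal C/2$. Then $w(\mathcal C)\le2w(\mathcal C_0)$, and we apply the finite case to $\mathcal C_0$. ∎

### C.1 Proof of Lemma 1

We may assume $t_\rho(\Delta)>0$ and scale so that $t_\rho(\Delta)^2=\rho$. Then $\sum_j\min\{s_j(\Delta)^2,1\}\ge\rho$. Indeed, the first $\rho$ terms suffice if $s_\rho(\Delta)\ge1$, and the remaining terms suffice otherwise. Since $\log(1+u)\ge\frac23\min\{u,1\}$,
$$\mathbb Ee^{-\|\Delta X\|_F^2/2}=\prod_j(1+s_j(\Delta)^2)^{-m/2}\le e^{-m\rho/3}.$$
Markov's inequality gives the claim. ∎

### C.2 Proof of Lemma 2

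Put $\rho=m/4$ and $w_m=w_m(\mathcal K)$. Let $\ell_*\ge1$ be minimal with $2^{2^{\ell_*}}\ge|\mathcal K|$, so that $\ell_*\le2\log_2m$.

For any linear map $\Phi$, choosing representatives of the cells in (T3) gives maps $\pi_\ell:\mathcal K\to\mathcal K$ with $\pi_0=0$, $\pi_{\ell_*}=\mathrm{id}$, $|\pi_\ell(\mathcal K)|\le2^{2^\ell}$, and
$$\sum_{\ell=0}^{\ell_*}2^{\ell/2}\|\Phi(A-\pi_\ell A)\|_F\lesssim w(\Phi\mathcal K)\qquad\text{for all }A\in\mathcal K.$$
Call such a sequence a *chain for $\Phi$*. There are finitely many candidate sequences, so the choice can be made measurably in $\Phi$.

**Approximation up to low rank.** By Lemma 1 and a union bound over pairs, a Gaussian $X_0\in\mathbb R^{n\times m}$ satisfies, with probability at least $1/2$,
$$t_\rho(A-B)\le\sqrt{3/m}\,\|(A-B)X_0\|_F\qquad\text{for all }A,B\in\mathcal K.$$
By (2.1), $w(\mathcal KX_0)\le4\sqrt m\,w_m$ with probability at least $3/4$. Fix an $X_0$ with both properties, and a chain $(\beta_\ell)$ for $A\mapsto AX_0$. Then
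$$\sum_\ell2^{\ell/2}t_\rho(A-\beta_\ell A)\lesssim w_m\qquad\text{for all }A\in\mathcal K.\tag{C.1}$$

**Recovering the low-rank part.** Take independent Gaussian matrices $X\in\mathbb R^{n\times(m/2)}$ and $G\in\mathbb R^{k\times m}$. Let $(\pi_\ell)$ be a chain for $A\mapsto AX$, and $(\pi'_\ell)$ a chain for $A\mapsto G^\top A$.

For given $A$ and $\ell$, put $B=\beta_\ell A$ and $\Delta=A-B$. Choose $Q\in\mathbb R^{k\times(m/2)}$ with orthonormal columns whose span contains the columns of $(\pi_\ell A-B)X$. We take $Q$ to be a measurable function of that matrix. Define
$$\widehat A_\ell:=B+Q(G^\top Q)^+G^\top(\pi'_\ell A-B).$$
Then $\widehat A_0=0$ and $\widehat A_{\ell_*}=A$. For fixed $X$ and $G$, the matrix $\widehat A_\ell$ takes at most $2^{3\cdot2^\ell}$ values as $A$ varies.

Now fix $A$. Let $V$ contain the top $\rho$ right singular vectors of $\Delta$, and put
$$F=\Delta-\Delta VV^\top,\qquad \Delta^\perp=(I-QQ^\top)\Delta.$$
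The matrices $V$ and $F$ are deterministic, and $\|F\|_F=t_\rho(\Delta)$. Almost surely,
$$\Delta V=(\Delta X-FX)(V^\top X)^+,\qquad (I-QQ^\top)\Delta X=(I-QQ^\top)(A-\pi_\ell A)X.$$
Consequently,
$$\|\Delta^\perp\|_F\le t_\rho(\Delta)+\|(V^\top X)^+\|_{\rm op}\big(\|(A-\pi_\ell A)X\|_F+\|FX\|_F\big).\tag{C.2}$$
Since $(G^\top Q)^+G^\top Q=I$ almost surely, we also have
$$A-\widehat A_\ell=\Delta^\perp-Q(G^\top Q)^+G^\top\Delta^\perp+Q(G^\top Q)^+G^\top(A-\pi'_\ell A).\tag{C.3}$$

The matrix $V^\top X$ is Gaussian of size $(m/4)\times(m/2)$. Given $X$, the matrix $G^\top Q$ is Gaussian of size $m\times(m/2)$. Let $\mathcal E_1$ and $\mathcal E_2$ be the events that their respective pseudo-inverses have norm at most $10/\sqrt m$ at every level. By (T5), for $m_0$ large enough,
$$\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge1-2(\ell_*+1)e^{-m/200}\ge0.95.$$

The event $\mathcal E_1$ depends only on $X$. Moreover, $\mathbb E[\|G^\top\Delta^\perp\|_F\mid X]\le\sqrt m\|\Delta^\perp\|_F$ and $\mathbb E\|FX\|_F\le\sqrt m\,t_\rho(\Delta)$. Combining (C.1)–(C.3) with the chain property gives
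$$\mathbb E\Big[\mathbf 1_{\mathcal E_1\cap\mathcal E_2}\sum_\ell2^{\ell/2}\|A-\widehat A_\ell\|_F\Big]\lesssim w_m+\frac{\mathbb E\,w(\mathcal KX)+\mathbb E\,w(G^\top\mathcal K)}{\sqrt m}\lesssim w_m.$$
Therefore, for each fixed $A$, with probability at least $0.9$,
$$\sum_\ell2^{\ell/2}\|A-\widehat A_\ell\|_F\le Cw_m.\tag{C.4}$$

**Putting it together.** Let $\Gamma\in\mathbb R^{k\times n}$ be Gaussian and independent of $(X,G)$. At level $\ell\ge1$ there are at most $e^{4\cdot2^\ell}$ increments $\widehat A_\ell-\widehat A_{\ell-1}$. By a union bound, with probability at least $0.99$, simultaneously for all $A\in\mathcal K$,
$$\langle\Gamma,A\rangle\le4\sum_{\ell\ge1}2^{\ell/2}\|\widehat A_\ell-\widehat A_{\ell-1}\|_F\le10\sum_{\ell\geq0}2^{\ell/2}\|A-\widehat A_\ell\|_F.$$
The maximizer of $\langle\Gamma,A\rangle$ is independent of $(X,G)$, so (C.4) applies to it. Hence the median of $h_{\mathcal K}(\Gamma)$ is at most $Cw_m$.

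Since $\mathcal K$ is symmetric, this median is at least $\frac12\max_{\mathcal K}\|A\|_F$. By Gaussian concentration, it differs from the mean by at most $C\max_{\mathcal K}\|A\|_F$. Thus $w(\mathcal K)\lesssim w_m$. ∎

## Appendix D. Proof of Theorem 2

Throughout this appendix we assume $k,n\ge m$.

**Lemma 3.** *Let $V_1,\dots,V_N\in\mathbb R^{n\times m}$ be random matrices with orthonormal columns. Let each $G_t\in\mathbb R^{k\times m}$ be Gaussian and independent of $(V_1,\dots,V_t,G_1,\dots,G_{t-1})$. For every deterministic $\lambda\in\mathbb R^N$,*
$$\mathbb Eh_{\mathcal K}\Big(\sum_t\lambda_tG_tV_t^\top\Big)\le\sqrt3\,\|\lambda\|_2\,w_m(\mathcal K).$$

**Lemma 4.** *Let $\mathcal S\subset\mathcal K$ be $\varepsilon$-separated in $\|\cdot\|_{(m)}$ and contained in a Frobenius ball of radius $R$. With $r=w_m(\mathcal K)/\varepsilon$,*
$$\log|\mathcal S|\lesssim1+r^2+(1+r)\,mR^2/\varepsilon^2.$$

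**Lemma 5.** *Let $\mathcal S\subset\mathcal K$ be $\varepsilon$-separated and of diameter at most $4\varepsilon$ in $\|\cdot\|_{(m)}$. Then $\log|\mathcal S|\lesssim w_m(\mathcal K)^2/\varepsilon^2$.*

To deduce the theorem, let $\mathcal M(\varepsilon)$ be the largest size of a subset of $\mathcal K$ that is $\varepsilon$-separated in $\|\cdot\|_{(m)}$. A maximal $2\varepsilon$-separated subset is a $2\varepsilon$-net. Lemma 5 therefore gives
$$\log\mathcal M(\varepsilon)\le\log\mathcal M(2\varepsilon)+Cw_m(\mathcal K)^2/\varepsilon^2.$$
Since $\mathcal M(\varepsilon)=1$ for large $\varepsilon$, iterating and summing the geometric series proves Theorem 2. ∎

### D.1 Proof of Lemma 3

By homogeneity, assume $\|\lambda\|_2=1$. Let $X\in\mathbb R^{n\times m}$ be Gaussian and independent of everything else. Define
$$\Gamma_t=V_t^\top X,\qquad O_t=(\Gamma_t\Gamma_t^\top)^{-1/2}\Gamma_t,\qquad G=\sum_t\lambda_tG_tO_t.$$
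Given $X$, the orthogonal matrix $O_t$ is a function of $V_t$. The matrices $G_tO_t$ are therefore conditionally independent and Gaussian. Hence $G$ is Gaussian and independent of $X$.

Now fix all $V_t,G_t$ and average over $X$. The matrix $\Gamma_t$ is an $m\times m$ Gaussian matrix, and $(I-V_tV_t^\top)X$ is centered and independent of it. By rotation invariance,
$$\mathbb E_X[O_tX^\top]=\mathbb E_X[(\Gamma_t\Gamma_t^\top)^{1/2}]\,V_t^\top=\chi V_t^\top,$$
where $\chi=\mathbb E\|\Gamma_t\|_{S_1}/m\ge\sqrt{m/3}$ by (A.1). Thus $\mathbb E_X[GX^\top]=\chi\sum_t\lambda_tG_tV_t^\top$. Jensen's inequality and (2.1) finish the proof. ∎

### D.2 Proof of Lemma 4

Put $\delta=\varepsilon/8$ and $w_m=w_m(\mathcal K)$. We construct random elements $A_0,A_1,\dots$ of $\mathcal S$ and observations $Y_1,Y_2,\dots$. Write
$$\mathcal Y_t=(Y_1,\dots,Y_t),\qquad M_t=\mathbb E[A_t\mid\mathcal Y_t],\qquad e_t=\mathbb E\|A_t-M_t\|_{(m)}.$$
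The element $A_0$ is uniform on $\mathcal S$. We stop at the first index $N$ with $e_N\le2\delta$. This index is deterministic.

**One round.** Let $s\in\mathbb R^m$ contain the top $m$ singular values of $A_{t-1}-M_{t-1}$. Let $U_t,V_t$ contain corresponding orthonormal singular vectors, chosen measurably. With the convention $0/0=0$, define
$$\theta_j=\frac{1+\lfloor\sqrt m\,s_j/\|s\|_2\rfloor}{\sqrt m},\qquad\Theta_t=\operatorname{diag}(\theta),\qquad\Xi_t=U_t\Theta_tV_t^\top.$$
Then
$$\theta_j\ge m^{-1/2},\qquad\|\Xi_t\|_F=\|\theta\|_2\le2,\qquad\langle A_{t-1}-M_{t-1},\Xi_t\rangle\ge\|A_{t-1}-M_{t-1}\|_{(m)}.\tag{D.1}$$The vector $\sqrt m\,\theta$ has positive integer entries with sum at most $2m$. So $\Theta_t$ takes at most $\binom{2m}m\le4^m$ values.

For fresh Gaussian matrices $G_t,G'_t$ and a deterministic $\lambda_t\ge0$ specified below, reveal
$$Y_t=\big(\Theta_t,\ \lambda_tU_t\Theta_t+G_t,\ \lambda_tV_t\Theta_t+G'_t\big).$$
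Then draw $A_t$, with fresh randomness, from the conditional law of $A_{t-1}$ given $\mathcal Y_t$. The pairs $(A_t,\mathcal Y_t)$ and $(A_{t-1},\mathcal Y_t)$ have the same law. In particular, $A_t$ is uniform on $\mathcal S$, we have $M_t=\mathbb E[A_{t-1}\mid\mathcal Y_t]$, and $(M_t)$ is a martingale.

**Choosing the signal strength.** The matrix
$$(\lambda_tU_t\Theta_t+G_t)\,\Theta_t^{-1}\,(\lambda_tV_t\Theta_t+G'_t)^\top=\lambda_t^2\Xi_t+Z_t$$
is a function of $Y_t$, where
$$Z_t:=\lambda_tG_tV_t^\top+\lambda_tU_tG_t'^\top+G_t\Theta_t^{-1}G_t'^\top.$$
Its inner product with $A_{t-1}-M_t$ therefore has mean zero. Also $\mathbb E\langle A_{t-1},Z_t\rangle=0$, because the noise is fresh. Writing $D_t:=\mathbb E\langle A_{t-1}-M_t,\Xi_t\rangle$, we obtain
$$\lambda_t^2D_t=\mathbb E\langle M_t,Z_t\rangle.\tag{D.2}$$

By Bayes' formula on the finite set $\mathcal S$ and dominated convergence, $D_t$ is continuous in $\lambda_t$. Since $M_t$ is bounded, (D.2) shows that $D_t\to0$ as $\lambda_t\to\infty$. If $D_t\le\delta$ at zero, choose $\lambda_t=0$. Otherwise choose $\lambda_t$ so that $D_t=\delta$. In either case,
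$$D_t\le\delta,\qquad\lambda_t^2D_t=\delta\lambda_t^2.\tag{D.3}$$

**The number of rounds.** In every round, (D.1) and (D.3) give
$$\mathbb E\langle M_t-M_{t-1},\Xi_t\rangle\ge e_{t-1}-\delta\ge\delta.$$
By Cauchy–Schwarz, $\mathbb E\|M_t-M_{t-1}\|_F^2\ge\delta^2/4$. The martingale lies in a ball of radius $R$, so these quantities sum to at most $R^2$. The construction therefore stops, with
$$N\le4R^2/\delta^2.\tag{D.4}$$

**The total signal strength.** Let $\Lambda=\sum_{t\le N}\lambda_t^2$. Everything from $A_t$ onward is generated from $\mathcal Y_t$ and fresh randomness. Hence $A_N$ and $Z_t$ are conditionally independent given $\mathcal Y_t$. Since $\mathbb E[A_N\mid\mathcal Y_t]=M_t$, it follows that $\mathbb E\langle M_t,Z_t\rangle=\mathbb E\langle A_N,Z_t\rangle$. Summing (D.2),
$$\delta\Lambda=\mathbb E\Big\langle A_N,\sum_tZ_t\Big\rangle\le\mathbb Eh_{\mathcal K}\Big(\sum_tZ_t\Big).$$

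Apply Lemma 3 to the sum of the first terms of the $Z_t$, and its transpose to the sum of the second terms. For each third term, condition on $\Theta_t$ and use (2.2) with $\theta_j^{-1}\le\sqrt m$. This gives
$$\delta\Lambda\le2\sqrt3\,w_m\sqrt\Lambda+Nm\,w_m.$$
Since $2\sqrt3\,w_m\sqrt\Lambda\le\delta\Lambda/2+6w_m^2/\delta$, we conclude that
$$\Lambda\le\frac{12w_m^2}{\delta^2}+\frac{2Nm\,w_m}{\delta}.\tag{D.5}$$

**Putting it together.** By the chain rule and (T6), applied conditionally on $(\mathcal Y_{t-1},\Theta_t)$,
$$I(A_t;\mathcal Y_t)-I(A_{t-1};\mathcal Y_{t-1})=I(A_{t-1};Y_t\mid\mathcal Y_{t-1})\le m\log4+4\lambda_t^2.$$
Since $e_N\le\varepsilon/4$, we have $\|A_N-M_N\|_{(m)}<\varepsilon/2$ with probability at least $1/2$. On this event, $A_N$ is the unique point of $\mathcal S$ nearest to $M_N$. Thus (T6) gives
$$\log|\mathcal S|\lesssim1+Nm+\Lambda.$$
Substituting (D.4) and (D.5) proves the lemma. ∎

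### D.3 Proof of Lemma 5

Let $r=w_m(\mathcal K)/\varepsilon$. The set $\mathcal S$ is also $\varepsilon$-separated in Frobenius norm. If $\log|\mathcal S|\le m^2$, Theorem 1 and (T1) give the claim. Otherwise, apply the same argument to a subset of size $\lfloor e^{m^2}\rfloor$. It shows that
$$1\le m\lesssim r.\tag{D.6}$$

Let $j=12+\lceil Kr/m\rceil$, for a large absolute constant $K$, and set $R^2=32j\varepsilon^2$. Choose a maximal subset $\mathcal S'\subset\mathcal S$ that is $R$-separated in Frobenius norm. The difference $\Delta$ of two distinct elements of $\mathcal S'$ satisfies
$$t_{jm}(\Delta)^2\ge R^2-j\|\Delta\|_{(m)}^2\ge16j\varepsilon^2.$$

Suppose that $|\mathcal S'|\ge e^{jm^2/12}$, and keep $\lfloor e^{jm^2/12}\rfloor$ of its elements. Apply Lemma 1 with $\rho=jm$ and take a union bound over pairs. With probability at least $1/2$, their images under $A\mapsto AX$ are $\varepsilon\sqrt{jm}$-separated. Then (2.1) and (T1) give
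$$\sqrt m\,w_m(\mathcal K)\ge c\,\varepsilon\sqrt{jm}\,\sqrt{jm^2}.$$
This means $r\ge cjm\ge cKr$, a contradiction when $K$ is large.

Hence $\mathcal S$ is covered by at most $e^{jm^2/12}$ Frobenius balls of radius $R$. Applying Lemma 4 in each ball,
$$\log|\mathcal S|\lesssim jm^2+1+r^2+(1+r)jm.$$
By (D.6), $jm\lesssim r$, so the right side is $O(r^2)$. ∎

## Appendix E. Proof of Theorem 3

**Lemma 6.** *For all $d,m\ge1$,*
$$w_m(\mathcal B_\infty^d)\le d\sqrt m,\qquad w(\mathcal B_\infty^d)\ge d^{3/2}/\sqrt3,$$
$$\frac d{2\sqrt m}\le w_m(\mathcal B_1^d)\le\frac{(\sqrt d+\sqrt m)^2}{\sqrt m},\qquad w(\mathcal B_1^d)\le2\sqrt d.$$
*Moreover, $\mathcal B_\infty^d$ contains at least $e^{d^2}$ points that are $\sqrt d/40$-separated in Frobenius norm.*

*Proof.* The support function of $\mathcal B_\infty^d$ is $\|\cdot\|_{S_1}$. The first line follows from $\|GX^\top\|_{S_1}\le\|G\|_F\|X\|_F$ and (A.1).

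The support function of $\mathcal B_1^d$ is $\|\cdot\|_{\rm op}$, so (T5) gives the upper bounds in the second line. For the lower bound, with $g$ standard Gaussian in $\mathbb R^d$,
$$\sqrt m\,w_m(\mathcal B_1^d)\ge w_1(\mathcal B_1^d)=(\mathbb E\|g\|_2)^2\ge d/2.$$

Finally, $\Gamma/(4\sqrt d)$ belongs to $\mathcal B_\infty^d$ with probability at least $1/2$. Bounding the Gaussian density by its maximum, this matrix belongs to any given Frobenius ball of radius $\sqrt d/40$ with probability at most $(\sqrt e/10)^{d^2}\le e^{-d^2}/2$. A maximal separated set therefore has at least $e^{d^2}$ points. ∎

Part (a) of Theorem 3 follows at once, because $\kappa(d^2,m)\asymp\sqrt{d/m}$ for $m\le d$.

For part (b), test the hypothesis on $\{0,A\}$. Since $w_m(\{0,A\})\le\|A\|_F/2$, we obtain
$$\|A\|\le L\|A\|_F.\tag{E.1}$$

Let $d=\min\{k,n\}$, and let $I_d$ denote the identity padded with zeros to size $k\times n$. Averaging over cyclic permutations of the singular values shows that $\|\Delta\|\ge\|I_d\|\,\|\Delta\|_{S_1}/d$ for every $\Delta$. If $\Delta$ is a difference of distinct points of the packing in Lemma 6, then
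$$\|\Delta\|_{S_1}\ge\|\Delta\|_F^2/\|\Delta\|_{\rm op}\ge d/3200.$$
The packing is therefore $\|I_d\|/3200$-separated in $\|\cdot\|$. It has at least $e^{d^2}$ points and complexity at most $d\sqrt m$, so the hypothesis gives
$$\|I_d\|\le3200L\sqrt m.\tag{E.2}$$

Split $A$ into its best rank-$m$ approximation and the remainder. Unitarily invariant norms are monotone in the singular values, and $s_{m+1}(A)\le\|A\|_{(m)}/\sqrt m$. By (E.1) and (E.2),
$$\|A\|\le L\|A\|_{(m)}+s_{m+1}(A)\,\|I_d\|\le3201L\,\|A\|_{(m)}.$$
This proves part (b). ∎
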